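# Asymptotically Minimax Robust Hypothesis Testing with $k$-wise Independent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax robust hypothesis testing is studied for $n$ observations which are only $k$-wise independent, where $k/n\to\kappa\in(0,1]$. For any two convex uncertainty classes with a common $\sigma$-finite dominating measure, the minimax error exponent is determined exactly for every $\kappa$. The marginals may differ between observations. The exponent results from applying the $u$-divergence design to explicitly enlarged classes, and it is approached by min–max combinations of finitely many additive statistics. The main tool is a Sanov theorem for $k$-wise independent variables on finite alphabets, with a single-letter rate function. The least favorable joint distributions are built in closed form from Blaschke products. The exponent $C$ of independent observations is retained whenever $\kappa\ge 2(1-e^{-C})$, and this is the best condition in terms of $C$ alone. For $[0,1]$-valued variables, the exact fraction $\kappa$ needed for Hoeffding's exponent is found. For two strictly positive distributions on a finite alphabet whose likelihood ratio takes at least four values, the likelihood ratio test is shown to be strictly suboptimal for small $\kappa$.

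## I. Introduction

A minimax robust test guarantees its performance for all distributions in two uncertainty classes $\mathscr G_0$ and $\mathscr G_1$. For a few classes, one pair of least favorable distributions (LFDs) solves the problem at every sample size [1], [2]. For the others, Gül [3] proposed an asymptotic design based on

$$e^{-C}=\min_{u\in[0,1]}\ \sup_{(G_0,G_1)\in\mathscr G_0\times\mathscr G_1}\int g_1^u g_0^{1-u}\,\mathrm d\mu , \tag{1}$$

where $C$ is the best guaranteed error exponent. This design protects against errors in the marginals, but it takes mutual independence for granted. The paper [3] closes by asking what the design should be if the observations are subject to different uncertainties or are not mutually independent.

Here that question is answered for $k$-wise independence. Any $k$ observations are independent, each marginal lies in the uncertainty class, and nothing else is known about the joint distribution. This is the guarantee provided by hash-based sampling and by orthogonal arrays.

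### A. Related work

The design (1) is a robust form of Chernoff's theorem [4]. It is developed further in [5], [6], and finite-sample refinements are given in [7]. All these works assume independent observations. The exponent $C$ remains valid if every conditional distribution given the past lies in the uncertainty class [8], [9]. Those arguments do not apply here, because under $k$-wise independence the past may determine the next observation.

Tail bounds under limited independence go back to Schmidt, Siegel and Srinivasan [10] and to Bellare and Rompel [11]. Lower bounds for sums of random signs, which match up to constant factors in the exponent, are given in [12]. Sharper results concern the probability that $k$-wise independent bits are all equal to one. Benjamini, Gurel-Gurevich and Peled [13] bounded it through the classical moment problem. Peled, Yadin and Yehudayoff [14] matched that bound in a wide range of parameters, and some exact expressions appear in [15]. These methods use the one-dimensional structure of the binary problem. No exact rate function for general alphabets seems to have been known.

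Several tools used below come from earlier work. Elementary symmetric polynomials were used for tail bounds in [10], and squares of orthogonal polynomials in [13]. Complex analysis was applied to related extremal problems in [16], [17]. The combination of pairwise exponential statistics follows [8].

### B. Motivation

1. It is not known how much independence the exponent (1) requires, nor what replaces it when less is available.
2. A test is designed by comparing error exponents. Tail bounds with unspecified constants in the exponent cannot identify an optimal test.

### C. Summary of the paper and its contributions

Throughout, $k/n\to\kappa\in(0,1]$.

1. On any measurable space, an explicit $k$-wise independent distribution is constructed which dominates a given product measure from an enlarged class (Theorem III.1).
2. On finite alphabets, these distributions are shown to be extremal on the exponential scale. This gives the exact analogue of Sanov's theorem (Theorem IV.2).
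3. For dominated convex classes on any measurable space, the minimax exponent is determined, together with tests that approach it (Theorem V.1).
4. The exact fraction $\kappa$ at which the rate function becomes the KL-divergence is found (Theorem VI.1). It follows that $\kappa\ge 2(1-e^{-C})$ always suffices for the exponent (1) (Theorem VI.2).

### D. Outline of the paper

Section II states the problem and defines the enlarged classes. Section III constructs the least favorable joint distributions, and Section IV proves the matching upper bound. Section V solves the minimax problem. Section VI studies the critical order of independence. Examples are given in Section VII, and Section VIII concludes the paper.

### E. Notations

Upper case letters denote measures and lower case letters their densities. Logarithms are natural, and $\eta F$ is the measure with density $\eta$ with respect to $F$. For a distribution $Q$ and a finite measure $M$, let $D(Q\|M)=\int q\log(q/m)\,\mathrm d\mu$, which is $+\infty$ unless $Q\ll M$. For bounded $\psi$, Jensen's inequality gives

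$$D(Q\|M)\ge \mathbb E_Q[\psi]-\log\int e^{\psi}\,\mathrm dM. \tag{2}$$

On a finite alphabet $\Omega$, the empirical distribution (type) of $n$ observations is denoted by $T_n$. There are at most $(n+1)^{|\Omega|}$ types, and each type $Q$ satisfies [18, Sec. 2.1]

$$(n+1)^{-|\Omega|}e^{-nD(Q\|M)}\le M^n[T_n=Q]\le e^{-nD(Q\|M)}. \tag{3}$$

## II. Fundamentals of Robust Testing under Limited Independence

### A. Problem statement

Let $\mathscr G_0$ and $\mathscr G_1$ be nonempty convex sets of distributions on $(\Omega,\mathscr A)$, dominated by a $\sigma$-finite measure $\mu$. Let $\mathscr P_j^{n,k}$ be the set of distributions of $\boldsymbol Y=(Y_1,\dots,Y_n)$ under which any $k$ components are independent and each $Y_i$ has a distribution in $\mathscr G_j$. That distribution may depend on $i$. For fixed priors $\pi_0,\pi_1>0$, the minimax error probability is

$$R_{n,k}=\inf_{\delta}\ \sup_{(P_0,P_1)\in\mathscr P_0^{n,k}\times\mathscr P_1^{n,k}}\big(\pi_0P_0[\delta(\boldsymbol Y)=1]+\pi_1P_1[\delta(\boldsymbol Y)=0]\big).$$

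For finite measures, the $u$-divergence is defined as

$$D_u(M_0,M_1)=\int_{\{m_0m_1>0\}}m_1^u\,m_0^{1-u}\,\mathrm d\mu,\qquad u\in[0,1].$$

It is continuous and convex in $u$, and jointly concave in $(M_0,M_1)$.

Fan's minimax theorem [19] will be used in the following form. Let $X$ be a compact convex set and $Z$ a convex set. If $\phi(x,z)$ is convex and lower semicontinuous in $x$ and concave in $z$, then $\min_x\sup_z\phi=\sup_z\min_x\phi$.

The next lemma is Chernoff's bound for unnormalized measures.

**Lemma II.1.** Let $c=-\log\min_uD_u(M_0,M_1)$. Then $c=\inf_Q\max_jD(Q\|M_j)$, and the overlap $\int\min(\mathrm dM_0^n,\mathrm dM_1^n)$ is at least $e^{-nc-o(n)}$.

*Proof.* The case $c=\infty$ is trivial. If both divergences are finite, Jensen's inequality gives

$$\log D_u(M_0,M_1)\ge-(1-u)D(Q\|M_0)-uD(Q\|M_1), \tag{4}$$

so that $c\le\max_jD(Q\|M_j)$.

Let $\hat u$ be a minimizer, let $q\propto m_1^{\hat u}m_0^{1-\hat u}$ on $\{m_0m_1>0\}$, and let $x=\mathbb E_Q[\log(m_1/m_0)]$. Then

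$$D(Q\|M_0)=c+\hat ux,\qquad D(Q\|M_1)=c-(1-\hat u)x.$$

The number $x$ is the derivative of $\log D_u$ at $\hat u$, one-sided at the endpoints. It is zero if $0<\hat u<1$, nonnegative if $\hat u=0$, and nonpositive if $\hat u=1$. Hence both divergences are at most $c$.

Finally, the overlap equals $\mathbb E_{Q^n}\big[\min_j\prod_i (m_j/q)(Y_i)\big]$, and the law of large numbers gives the bound. ∎

### B. Enlarged classes and the rate function

**Definition II.1.** For $r\in(0,1)$, let $\mathscr E_r(F)$ be the set of measurable functions $\eta$ with

$$0\le\eta\le\frac1r,\qquad \mathbb E_F\Big[\frac{\eta-1}{1-r^2\eta}\Big]\le0. \tag{5}$$

The enlarged classes and the rate function are

$$\mathscr G_j^{r}=\{r^\kappa\eta G:\ G\in\mathscr G_j,\ \eta\in\mathscr E_r(G)\},$$

$$I_\kappa(Q\|F)=\inf_{r\in(0,1)}\ \inf_{\eta\in\mathscr E_r(F)}\Big\{D(Q\|\eta F)+\kappa\log\frac1r\Big\}. \tag{6}$$

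The substitution

$$\beta=\frac{r(\eta-1)}{1-r^2\eta},\qquad r\eta=\frac{r+\beta}{1+r\beta} \tag{7}$$

is increasing and turns (5) into $-r\le\beta\le1$ and $\mathbb E_F[\beta]\le0$. The following properties hold.

1. $\mathscr E_r(F)$ is convex, contains the constant $1$, and grows as $r$ decreases. Its elements satisfy $\mathbb E_F[\eta]\le1-r^2\mathbb E_F[(\eta-1)^2]$.
2. $\mathscr G_j^r$ is a convex set of measures of mass at most one.
3. $\kappa D(Q\|F)\le I_\kappa(Q\|F)\le D(Q\|F)$.
4. $I_\kappa(tQ+(1-t)F\|F)\le I_\kappa(Q\|F)$ for $t\in[0,1]$.
5. If $\Omega$ is finite, $I_\kappa$ is lower semicontinuous in $(Q,F)$.

Their proofs are given in Appendix A.

## III. Least Favorable Joint Distributions

The next theorem explains Definition II.1. It holds for every sample size and every measurable space.

**Theorem III.1.** Let $1\le k\le n$, $r\in(0,1)$ and $\eta\in\mathscr E_r(F)$. There is an exchangeable distribution $P$ on $\Omega^n$ under which any $k$ components are independent with distribution $F$, and

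$$\frac{\mathrm dP}{\mathrm dF^n}(\boldsymbol y)\ge r^k\prod_{i=1}^n\eta(y_i). \tag{8}$$

*Proof.* Let $\beta$ be given by (7). Replacing it by $\beta+t(1-\beta)$ for a suitable $t\in[0,1)$ only increases $\eta$, so it may be assumed that $\mathbb E_F[\beta]=0$. For complex $w$ with $|w|\le1$, define

$$\zeta_y(w)=\frac{w+\beta(y)}{1+\beta(y)w},$$

with $\zeta_y\equiv1$ if $\beta(y)=1$. Each $\zeta_y$ is holomorphic in the open unit disc, continuous on its closure, and bounded by one. Moreover, $\zeta_y(0)=\beta(y)$ and $\zeta_y(r)=r\eta(y)$. Put

$$B_{\boldsymbol y}(w)=w^{k-n}\prod_{i=1}^n\zeta_{y_i}(w).$$

Let $\omega_r$ be the Poisson probability measure on the unit circle for the point $r$, and define

$$\frac{\mathrm dP}{\mathrm dF^n}(\boldsymbol y)=1+B_{\boldsymbol y}(r)-\operatorname{Re}\int B_{\boldsymbol y}(w)\,\omega_r(\mathrm dw). \tag{9}$$

On the circle $|B_{\boldsymbol y}|\le1$. Hence (9) is at least $B_{\boldsymbol y}(r)=r^k\prod_i\eta(y_i)\ge0$, which is (8).

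Now fix the components in a set $A$ of size $k$, and integrate the others with respect to $F$. This turns $B_{\boldsymbol y}(w)$ into

$$\Big(\frac{\mathbb E_F[\zeta_Y(w)]}{w}\Big)^{n-k}\prod_{i\in A}\zeta_{y_i}(w).$$

Since $\mathbb E_F[\zeta_Y(0)]=0$, the pole at the origin has disappeared. The function is holomorphic in the disc and continuous on its closure. By Poisson's formula, its $\omega_r$-average equals its value at $r$, which is real. The last two terms of (9) therefore cancel. Thus $P$ is a probability measure whose marginal on $A$ is $F^k$. Exchangeability is clear from (9). ∎

*Remark III.1.* Each marginal can thus be reweighted by any $\eta\in\mathscr E_r(F)$ at the single price $r^k$. The bound $\eta\le1/r$ is a clipping constraint. It is needed to keep $\zeta_y$ holomorphic in the disc.

## IV. Derivation of the Rate Function

In this section $\Omega$ is finite. It is shown that no $k$-wise independent distribution exceeds (8) on the exponential scale.

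**Theorem IV.1.** Along any sequence of sample sizes, let $P_n$ be $k$-wise independent distributions on $\Omega^n$. Suppose that the average $\bar F_n$ of their marginals $F_{n,1},\dots,F_{n,n}$ converges to $F$. If $Q_n\to Q$ are types, then

$$\limsup_{n\to\infty}\frac1n\log P_n[T_n=Q_n]\le-I_\kappa(Q\|F).$$

*Proof.* A nonnegative function is constructed which is large on the type $Q_n$ and whose mean is determined by $k$-wise independence.

**Step 1: Reduction to positive distributions.** Replace each observation, independently with probability $\theta$, by a uniform letter. This preserves $k$-wise independence and maps $(Q,F)$ to a strictly positive pair $(Q_\theta,F_\theta)$. By the law of large numbers and the bound on the number of types, there are types converging to $Q_\theta$ whose new probabilities are at least $e^{-o(n)}P_n[T_n=Q_n]$. By Property 5, as $\theta\to0$, it suffices to treat strictly positive $Q$ and $F$.

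The claim is trivial for $Q=F$, so let $Q\ne F$ and put $L=q/f$.

**Step 2: Choice of the parameters.** For $r\in(0,1)$ and $\lambda>0$, define $\beta(y)\in(-r,1]$ and $a(y)$ by

$$a=(r+\beta)(1+r\beta)=\min\{\lambda L,\ (1+r)^2\}. \tag{10}$$

As $\lambda$ grows, $\mathbb E_F[\beta]$ increases continuously from $-r$ to $1$, and strictly so until it reaches $1$. Hence there is a unique $\lambda$ with $\mathbb E_F[\beta]=0$, and it depends continuously on $r$. With this choice $\beta\not\equiv0$, because $L$ is not constant. Let $\eta\in\mathscr E_r(F)$ be given by (7), and set

$$\gamma=\lambda L-a\ge0,\qquad \bar\gamma=\mathbb E_F[\gamma],\qquad v=\mathbb E_F[\beta^2].$$

The function $\gamma$ vanishes unless $\beta=1$. Averaging $\lambda L=\gamma+a$ over $F$ gives $\lambda=\bar\gamma+r(1+v)$. Define

$$\kappa_r=\frac{\bar\gamma+2rv}{\lambda}.$$

Since $\beta>-r$ has mean zero, $|\beta|\le r/\min f$. For small $r$ this gives $\bar\gamma=0$ and $\kappa_r\le2v$, so $\kappa_r\to0$ as $r\to0$. Given $\epsilon>0$, one can therefore fix $r$ with

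$$\kappa_r<\kappa,\qquad(\kappa-\kappa_r)\log(1/r)\le\epsilon. \tag{11}$$

Indeed, take $r$ slightly below the smallest solution of $\kappa_r=\kappa$, or close to $1$ if there is no solution.

**Step 3: The majorant and its mean.** Let $e_d$ be the elementary symmetric polynomial of degree $d$. Define

$$\Phi(\boldsymbol y)=\sum_{|S|+2d\le k}r^{\,n-|S|}\Big(\prod_{i\in S}\gamma(y_i)\Big)\,e_d\big(\beta(y_i):i\notin S\big)^2, \tag{12}$$

where $S$ ranges over subsets of $\{1,\dots,n\}$ and $d$ over nonnegative integers. The function $\Phi$ is nonnegative and symmetric. Since $\mathbb E_F[\beta]=0$, distinct monomials of $e_d$ are orthogonal under $F^n$. Consequently,

$$\mathbb E_{F^n}[\Phi]\le\sum_{s,d}\binom ns\binom{n-s}{d}\bar\gamma^{\,s}r^{\,n-s}v^d=\big(\bar\gamma+r(1+v)\big)^n=\lambda^n.$$

After the squares are expanded, each term of $\Phi$ involves at most $k$ observations. Hence $\mathbb E_{P_n}[\Phi]$ equals the mean of $\Phi$ under $P_n'=\prod_iF_{n,i}$.

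For any type $Q'$, apply Markov's inequality to $\prod_i(q'/f)(Y_i)$, followed by the arithmetic–geometric mean inequality and (3). This gives

$$P_n'[T_n=Q']\le e^{-nD(Q'\|F)}\Big(\max\frac{\bar f_n}{f}\Big)^n\le e^{o(n)}F^n[T_n=Q'],$$

uniformly in $Q'$. As $\Phi\ge0$ depends only on the type,

$$\mathbb E_{P_n}[\Phi]\le e^{o(n)}\lambda^n. \tag{13}$$

**Step 4: A large coefficient.** Fix $\boldsymbol y$ of type $Q_n$, and write $\beta_i=\beta(y_i)$. Draw a random set $S$ by including each $i$ independently with probability $\gamma(y_i)/(\lambda L(y_i))$. Then

$$\Pr[S]=\frac{\prod_{i\in S}\gamma(y_i)\prod_{i\notin S}a(y_i)}{\prod_i\lambda L(y_i)}. \tag{14}$$

Call $S$ typical if $\Pr[S]>0$ and the count of each letter outside $S$ is within $n^{2/3}$ of its mean. The typical sets have total probability tending to one. Uniformly over them, these counts divided by $n$ converge to the measure $\nu=aF/\lambda$, and $|S|/n\to\bar\gamma/\lambda$.

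For typical $S$, let

$$g(z)=\prod_{i\notin S}(1+z\beta_i)=\sum_de_dz^d.$$

For $0<\varrho<1$, concavity of the logarithm gives

$$\log|g(\varrho e^{\mathrm i\vartheta})|\le\log g(\varrho)-\varrho(1-\cos\vartheta)\sum_{i\notin S}\frac{\beta_i}{(1+\varrho\beta_i)^2}. \tag{15}$$

By (10) and $\mathbb E_F[\beta]=0$,

$$\int\frac{\beta}{(1+r\beta)^2}\,\mathrm d\nu=\frac{1-r^2}{\lambda}\,\mathbb E_F\Big[\frac{\beta^2}{1+r\beta}\Big]>0.$$

Thus the sum in (15) is positive for $\varrho$ near $r$ and large $n$. Cauchy's estimate then yields $|e_d|\le g(\varrho)\varrho^{-d}$.

Furthermore, $n^{-1}\log g(\varrho)\to\Lambda(\varrho)=\int\log(1+\varrho\beta)\,\mathrm d\nu$. The derivative of $\Lambda$ with respect to $\log\varrho$ at $r$ is

$$\tau=\int\frac{r\beta}{1+r\beta}\,\mathrm d\nu=\frac{rv}{\lambda}.$$

Fix $\epsilon'>0$ with $\kappa_r+2\epsilon'<\kappa$. Choosing $\varrho$ slightly above $r$ shows that $|e_d|r^d/g(r)$ is exponentially small for $d>(\tau+\epsilon')n$. Choosing $\varrho$ slightly below $r$ shows the same for $d<(\tau-\epsilon')n$. Since $\sum_de_dr^d=g(r)$, for large $n$ there is a $d$ with

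$$|d-\tau n|\le\epsilon'n,\qquad |e_d|\ge\frac{r^{-d}g(r)}{2(n+1)}. \tag{16}$$

**Step 5: Conclusion.** For typical $S$ and this $d$, the ratio $(|S|+2d)/n$ is within $2\epsilon'+o(1)$ of $\kappa_r$. Hence the pair $(S,d)$ occurs in (12).

One has $(1+r\beta)^2=a/(r\eta)$ everywhere, and $r\eta(y_i)=1$ for $i\in S$. By (14) and (16), the corresponding term of (12) is at least

$$\frac{\lambda^n\,r^{-|S|-2d}}{4(n+1)^2}\,\Pr[S]\,\prod_{i=1}^n\frac{L(y_i)}{\eta(y_i)}.$$

Summing over the typical sets gives

$$\frac1n\log\frac{\Phi(\boldsymbol y)}{\lambda^n}\ge D(Q\|\eta F)+(\kappa_r-2\epsilon')\log\frac1r-o(1).$$

By (6) and (11), the right side is at least $I_\kappa(Q\|F)-\epsilon-2\epsilon'\log(1/r)-o(1)$. Markov's inequality and (13) complete the proof, upon letting first $\epsilon'$ and then $\epsilon$ tend to zero. ∎

**Theorem IV.2 (Sanov's theorem under limited independence).** Let $\Omega$ be finite, and let $P$ range over the $k$-wise independent distributions on $\Omega^n$ with all marginals equal to $F$. If $Q_n\to Q$ are types with $Q_n\ll Q$, then

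$$\lim_{n\to\infty}\frac1n\log\max_PP[T_n=Q_n]=-I_\kappa(Q\|F).$$

Consequently, for any set $A$ of distributions, all limit points of $n^{-1}\log\max_PP[T_n\in A]$ lie between $-\inf_{A^\circ}I_\kappa(\cdot\|F)$ and $-\inf_{\bar A}I_\kappa(\cdot\|F)$.

*Proof.* The upper bound is Theorem IV.1. For the lower bound, (8) and (3) give

$$\max_PP[T_n=Q_n]\ge r^k(n+1)^{-|\Omega|}e^{-nD(Q_n\|\eta F)}$$

for all $r$ and $\eta\in\mathscr E_r(F)$. Whenever $D(Q\|\eta F)$ is finite, it is the limit of $D(Q_n\|\eta F)$.

For sets, the lower bound follows by approximating a point of $A^\circ$ by types. The upper bound follows from Theorem IV.1, applied to convergent subsequences of the most probable types in $A$. ∎

## V. Minimax Equations and Asymptotically Minimax Robust Tests

The space $\Omega$ is arbitrary again. The main result states that (1) keeps its form when the classes are enlarged.

**Theorem V.1.** Let $\mathscr G_0$ and $\mathscr G_1$ be convex and dominated, and let $k/n\to\kappa\in(0,1]$. Then $-n^{-1}\log R_{n,k}\to E(\kappa)$, where

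$$e^{-E(\kappa)}=\sup_{r_0,r_1\in(0,1)}\ \min_{u\in[0,1]}\ \sup_{(M_0,M_1)\in\mathscr G_0^{r_0}\times\mathscr G_1^{r_1}}D_u(M_0,M_1). \tag{17}$$

Equivalently,

$$E(\kappa)=\inf_{Q,\ G_0\in\mathscr G_0,\ G_1\in\mathscr G_1}\max\{I_\kappa(Q\|G_0),\ I_\kappa(Q\|G_1)\}. \tag{18}$$

The limit is the same if only exchangeable joint distributions are allowed. Every exponent below $E(\kappa)$ is achieved by a test of the form

$$\min_{r_0\in\mathcal R}\ \max_{r_1\in\mathcal R}\ \sum_{i=1}^n\varphi_{r_0r_1}(y_i)\ \underset{\mathcal H_0}{\overset{\mathcal H_1}{\gtrless}}\ 0, \tag{19}$$

with ties decided for $\mathcal H_0$. The finite set $\mathcal R$ and the finitely valued functions $\varphi_{r_0r_1}$ do not depend on $n$.

*Proof.* By Property 2 and Fan's theorem, the minimum over $u$ and the inner supremum in (17) can be exchanged. Lemma II.1 then shows that (17) and (18) agree.

**Converse.** Let $M_j=r_j^\kappa\eta_jG_j\in\mathscr G_j^{r_j}$. Theorem III.1 provides exchangeable $P_j\in\mathscr P_j^{n,k}$ with $P_j\ge e^{-o(n)}M_j^n$. By Lemma II.1,

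$$R_{n,k}\ge\min(\pi_0,\pi_1)\int\min(\mathrm dP_0,\mathrm dP_1)\ge e^{-o(n)}\Big(\min_uD_u(M_0,M_1)\Big)^n.$$

Optimizing over $r_j$ and $M_j$ gives $\limsup(-n^{-1}\log R_{n,k})\le E(\kappa)$.

**Construction of the statistics.** Let $0<E<E(\kappa)$, and fix $(r_0,r_1)$. The function $u\mapsto\sup D_u$ is convex and bounded, so some $u\in(0,1)$ satisfies $\sup D_u<e^{-E}$. Consider

$$J(\varphi;M_0,M_1)=(1-u)\int e^{u\varphi}\,\mathrm dM_0+u\int e^{(u-1)\varphi}\,\mathrm dM_1,\qquad|\varphi|\le K.$$

Taking for $\varphi$ the function $\log(m_1/m_0)$ clipped to $[-K,K]$ shows that

$$\min_\varphi J\le D_u(M_0,M_1)+2e^{-K\min(u,1-u)}.$$

The set $\{|\varphi|\le K\}$ is weakly compact in $L^2$ of a probability measure equivalent to $\mu$. On this set $J$ is convex and norm continuous, hence weakly lower semicontinuous. It is also affine in $(M_0,M_1)$. For large $K$, Fan's theorem therefore gives one $\varphi$ with $(1-u)A_0+uA_1<e^{-E}$, where

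$$A_0=\sup_{M_0\in\mathscr G_0^{r_0}}\int e^{u\varphi}\,\mathrm dM_0,\qquad A_1=\sup_{M_1\in\mathscr G_1^{r_1}}\int e^{(u-1)\varphi}\,\mathrm dM_1.$$

Adding a constant to $\varphi$ makes both suprema equal to $A_0^{1-u}A_1^u<e^{-E}$. A uniform approximation then yields a finitely valued $\varphi_{r_0r_1}$ with

$$A_0\le e^{-E},\qquad A_1\le e^{-E}. \tag{20}$$

**Error probabilities.** Fix $\epsilon>0$ and an integer $N$ with $\kappa N\epsilon\ge E$. Let $\mathcal R=\{e^{-\epsilon},e^{-2\epsilon},\dots,e^{-N\epsilon}\}$. The test (19) depends only on the type of the observations on the finite partition generated by all $\varphi_{r_0r_1}$. Quantization to this partition preserves $k$-wise independence.

Take any sequence $P_n\in\mathscr P_0^{n,k}$, and let $Q_n$ be a most probable type among those causing a false alarm. Along subsequences, $Q_n\to Q$ and the quantized average marginals satisfy $\bar F_n\to F$. By convexity, each $\bar F_n$ is the quantization of a member of $\mathscr G_0$. By Theorem IV.1, it suffices to prove

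$$I_\kappa(Q\|F)\ge E-\kappa\epsilon. \tag{21}$$

Let $\eta\in\mathscr E_r(F)$. If $r<e^{-N\epsilon}$, the objective in (6) is at least $E$. Otherwise, choose $r_0\in\mathcal R$ with $r_0\le r\le r_0e^{\epsilon}$, so that $\eta\in\mathscr E_{r_0}(F)$. By (19), there is $r_1\in\mathcal R$ such that $\varphi=\varphi_{r_0r_1}$ satisfies $\mathbb E_Q[\varphi]\ge0$.

For $0<t<1$, the function $t\eta$ satisfies the integral constraint in (5) strictly. It therefore belongs to $\mathscr E_{r_0}(\bar F_n)$ for large $n$. Applying (20), and letting $n\to\infty$ and then $t\to1$, gives

$$r_0^\kappa\,\mathbb E_F[\eta e^{u\varphi}]\le e^{-E}.$$

By (2), $D(Q\|\eta F)\ge E+\kappa\log r_0$. Adding $\kappa\log(1/r)$ proves (21).

For a miss, there is one $r_0$ with $\mathbb E_Q[\varphi_{r_0r_1}]\le0$ for all $r_1\in\mathcal R$. The same argument applies, with $r_1$ chosen next to $r$ and with the second bound in (20). Both error exponents are thus at least $E-\kappa\epsilon$, and $E<E(\kappa)$ and $\epsilon$ are arbitrary. ∎

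*Remark V.1.* For fixed $r_0,r_1,u$, the inner problem in (17) is concave, as in (1). Limited independence adds only the two scalar parameters $r_0$ and $r_1$. By Property 3 and (18), $\kappa C\le E(\kappa)\le C$, so (1) is recovered at $\kappa=1$.

## VI. The Critical Order of Independence

Define

$$\kappa^*(Q\|F)=1-\inf\Big\{\mathbb E_Q[s]:\ s:\Omega\to[0,\infty]\text{ measurable},\ \mathbb E_F\Big[\frac{1-s}{1+s}\Big]\le0\Big\}. \tag{22}$$

Let $Q\ll F$ and $L=\mathrm dQ/\mathrm dF$. If $F[L>0]\le1/2$, then $\kappa^*=1$. Otherwise, pointwise minimization of the Lagrangian shows that the infimum is attained at

$$\frac{2}{1+s}=\min\{2,\ c\sqrt L\},$$

where $c$ makes the constraint an equality. Dropping the condition $s\ge0$ and using (4) gives

$$\kappa^*(Q\|F)\le2\big(1-D_{1/2}(Q,F)^2\big)\le2\big(1-e^{-D(Q\|F)}\big). \tag{23}$$

The first inequality is an equality if $L\le4D_{1/2}(Q,F)^2$, since the minimizer is then not clipped.

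**Theorem VI.1.** Let $D(Q\|F)<\infty$. Then $I_\kappa(Q\|F)=D(Q\|F)$ if and only if $\kappa\ge\kappa^*(Q\|F)$.

*Proof.* Write $r=e^{-t}$ and $r\eta=r^s$ with $s\in[0,\infty]$. The objective in (6) becomes

$$D(Q\|F)+t\big(\mathbb E_Q[s]-1+\kappa\big). \tag{24}$$

With $\sigma(x)=\sinh(x)/x$, the substitution (7) reads

$$\beta=\frac{1-s}{1+s}\cdot\frac{\sigma(t|1-s|/2)}{\sigma(t(1+s)/2)}. \tag{25}$$

The function $\log\sigma$ is increasing and convex on $[0,\infty)$ and vanishes at zero, so it is superadditive. Monotonicity for $s\le1$ and superadditivity for $s\ge1$ show that

$$\frac{1-s}{1+s}\le\sigma(t)\,\beta.$$

The case $s=\infty$ follows by taking a limit. Hence every $\eta\in\mathscr E_r(F)$ gives a feasible $s$ in (22). For $\kappa\ge\kappa^*$, (24) is therefore at least $D(Q\|F)$.

If $\kappa<\kappa^*$, choose a feasible $s$ with $\mathbb E_Q[s]<1-\kappa$. After a small constant is added to $s$, the constraint in (22) is strict. By (25) and dominated convergence, $\mathbb E_F[\beta]<0$ for small $t$. Then $\eta\in\mathscr E_r(F)$, and (24) is less than $D(Q\|F)$. ∎

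**Theorem VI.2.** Under the assumptions of Theorem V.1, let $0<C<\infty$.

1. If $\kappa\ge2(1-e^{-C})$, then $E(\kappa)=C$.
2. Suppose that $\hat G_j\in\mathscr G_j$ are mutually absolutely continuous, with $\min_uD_u(\hat G_0,\hat G_1)=e^{-C}$ attained at $\hat u$. Let $\hat q\propto\hat g_1^{\hat u}\hat g_0^{1-\hat u}$. If $\kappa<\max_j\kappa^*(\hat Q\|\hat G_j)$, then $E(\kappa)<C$.

*Proof.* For the first part, it is claimed that

$$I_\kappa(Q\|F)\ge\min\{C,\ D(Q\|F)\}\quad\text{for all }Q,F. \tag{26}$$

By Property 3, one may assume $D(Q\|F)<\infty$. Choose $Q'$ on the segment from $F$ to $Q$ with $D(Q'\|F)=\min\{C,D(Q\|F)\}$. By (23) and Theorem VI.1, $I_\kappa(Q'\|F)=D(Q'\|F)$. Property 4 gives (26). Since $\max_jD(Q\|G_j)\ge C$ by Lemma II.1, (18) yields $E(\kappa)\ge C$.

For the second part, note that $0<\hat u<1$ and $D(\hat Q\|\hat G_j)=C$ for both $j$. By symmetry, let $\kappa<\kappa^*(\hat Q\|\hat G_0)$. Theorem VI.1 provides $r_0$ and $M_0\in\mathscr G_0^{r_0}$ with $D(\hat Q\|M_0)<C$.

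By (4), $D_u(M_0,\hat G_1)>e^{-C}$ for $u<1$. At $u=1$ the value is one, because $\hat G_1\ll\hat Q\ll M_0$. The minimum over $u$ therefore exceeds $e^{-C}$. Taking $M_1=r_1^\kappa\hat G_1$ with $r_1$ close to one in (17) proves the claim. ∎

## VII. Examples

### A. Hoeffding's inequality

For Bernoulli distributions with means $x$ and $p$, write $D(x\|p)$, $I_\kappa(x\|p)$ and $\kappa^*(x\|p)$.

**Corollary VII.1.** Let $0<p<x<1$. Over all $k$-wise independent $[0,1]$-valued variables with means at most $p$,

$$\lim_{n\to\infty}\frac1n\log\sup P\Big[\sum_{i=1}^nY_i\ge nx\Big]=-I_\kappa(x\|p).$$

The rate equals Hoeffding's exponent $D(x\|p)$ [20] if and only if $\kappa$ is at least

$$\kappa^*(x\|p)=\begin{cases}\dfrac{x-2p}{1-2p},& p<\tfrac12\text{ and }x>4p(1-p),\\[2mm] 2\big(\sqrt{x(1-p)}-\sqrt{p(1-x)}\big)^2,&\text{otherwise.}\end{cases} \tag{27}$$

*Proof.* The lower bound on the probability is Theorem IV.2 for binary variables.

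For the upper bound, replace $Y_i$ by $Y_i+c_i(1-Y_i)$, with $c_i\in[0,1]$ chosen so that the mean is $p$. Round the results independently to Bernoulli variables with these conditional means. Both operations preserve $k$-wise independence. Given $\sum_iY_i\ge nx$, the rounded sum is at least $nx-\sqrt n$ with probability at least $3/4$. Theorem IV.1 and Property 4 give the upper bound.

The minimizer in (22) is clipped exactly when $x/p>4D_{1/2}^2$, which is the first case of (27). In that case $s=0$ at the letter $1$ and $s=1/(1-2p)$ at the letter $0$. The second case is the first bound in (23). Theorem VI.1 completes the proof. ∎

The sufficient condition in [10] is $\kappa\ge(x-p)/(1-p)$. For $p=0.5$ and $x=0.6$ it requires $\kappa\ge0.2$, whereas the exact threshold is approximately $0.0202$.

### B. Erasures

Let $\Omega=\{0,*,1\}$ and $\mathscr G_j=\{F_j\}$, with $F_j(*)=p$ and $F_j(j)=1-p$. Then $C=\log(1/p)$.

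Only the point mass at $*$ gives a finite value in (18). The best choice in (7) is $\beta(j)=-r$ and $\beta(*)=\min\{1,r(1-p)/p\}$. Minimizing over $r$ gives

$$E(\kappa)=\begin{cases}\log\frac1p-D\big(\tfrac\kappa2\,\big\|\,1-p\big),&\kappa\le2\min(p,1-p),\\[1mm] \kappa\log\frac1p+(1-\kappa)\log\frac1{1-p},&p\le\frac12,\ \kappa\ge2p,\\[1mm] \log\frac1p,&p\ge\frac12,\ \kappa\ge2(1-p).\end{cases}$$

The first line agrees with the all-ones probability studied in [13], [14]. Here $E(\kappa)=C$ holds exactly when $\kappa\ge\min\{1,2(1-e^{-C})\}$. The condition in the first part of Theorem VI.2 is thus best possible for every value of $C$.

### C. Failure of the likelihood ratio test

For small $\kappa$, the role of the KL-divergence passes to $\chi^2(Q\|F)=\mathbb E_F[(q/f-1)^2]$, and the optimal statistic changes with it.

**Proposition VII.2.** Let $\Omega$ be finite and $\mathscr G_j=\{F_j\}$, with distinct and strictly positive $F_0$ and $F_1$. Let $\Gamma=\min_Q\max_j\chi^2(Q\|F_j)$. Then

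$$E(\kappa)=\frac\kappa2\log\frac{2e\Gamma}{\kappa}+o(\kappa)\qquad\text{as }\kappa\to0.$$

Suppose in addition that $l=f_1/f_0$ takes at least four values. Then, for all sufficiently small $\kappa$, the likelihood ratio test with any sequence of thresholds has a worst-case exponent strictly below $E(\kappa)$.

A proof is given in Appendix B.

## VIII. Conclusions

For dominated convex uncertainty classes and $\kappa n$-wise independent observations, the minimax error exponent was determined for all $\kappa\in(0,1]$. The $u$-divergence design remains valid after an explicit enlargement of the classes, and unequal marginals cause no further loss. The converse comes from a Poisson integral of Blaschke products. It is matched by a weighted sum of squares of elementary symmetric polynomials. The results concern exponents only, and the following questions remain open:

- What are the subexponential factors of $R_{n,k}$?
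- The smallest $\kappa$ with $E(\kappa)=C$ is determined by (17) and bracketed by Theorem VI.2. Does it have a closed form for classes based on the KL-divergence?

## Appendix A. Proof of Properties 1–5

The function $\psi_r(\eta)=(\eta-1)/(1-r^2\eta)$ is increasing and convex on $[0,1/r]$. It satisfies

$$(1-r^2)\psi_r(\eta)=\eta-1+\frac{r^2(\eta-1)^2}{1-r^2\eta},$$

and the right side is nondecreasing in $r$. This gives Property 1.

In terms of $m=\eta g$, the constraints (5) read $0\le m\le g/r$ and $\int g\,\psi_r(m/g)\,\mathrm d\mu\le0$. Both are jointly convex in $(m,g)$, which gives Property 2.

The upper bound in Property 3 follows from $\eta=1$ and $r\to1$. For the lower bound, $D(Q\|\eta F)$ is at least $0$ and at least $D(Q\|F)-\log(1/r)$. It is therefore at least $\kappa$ times the latter.

Property 4 follows from joint convexity of $D$, using $t\eta+1-t\in\mathscr E_r(F)$.

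For Property 5, let $(Q_i,F_i)\to(Q,F)$, and take nearly optimal $(r_i,\eta_i)$ with bounded objective. The $r_i$ stay away from zero, so $(r_i,\eta_i)\to(r,\eta)$ along a subsequence. If $r<1$, then $\eta\in\mathscr E_r(F)$, and lower semicontinuity of $D$ applies. If $r=1$, then $\eta\le1$, and the lower limit of the objective is at least $D(Q\|F)\ge I_\kappa(Q\|F)$. ∎

## Appendix B. Proof of Proposition VII.2

Let $F$ be $F_0$ or $F_1$. Write $L=q/f$ and $\chi^2=\chi^2(Q\|F)$.

For $r\le\min f$, the choice $\beta=r(L-1)$ is admissible and gives

$$D(Q\|\eta F)=\mathbb E_Q\big[\log(1+r^2(L-1))\big]\le r^2\chi^2.$$

For fixed $A>0$ and small $\kappa$, taking $r^2=\kappa/(2A)$ shows that

$$\chi^2\le A\quad\Longrightarrow\quad I_\kappa(Q\|F)\le\frac\kappa2\log\frac{2eA}{\kappa}. \tag{28}$$

Conversely, let $r\le1/2$ and $\eta\in\mathscr E_r(F)$. By Property 1,

$$\mathbb E_F\big[\eta\,(1+2r^2(L-1))\big]\le1+r^2\,\mathbb E_F\big[2(\eta-1)(L-1)-(\eta-1)^2\big]\le1+r^2\chi^2.$$

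Hence (2) gives $D(Q\|\eta F)\ge r^2\chi^2-O(r^4)$, uniformly in $Q$. The sets $\mathscr E_r(F)$ are nested. Thus for each $\epsilon>0$ there is $r_\epsilon>0$ such that

$$D(Q\|\eta F)\ge(1-\epsilon)\,\Gamma\min(r,r_\epsilon)^2$$

for all $r$, whenever $\chi^2\ge\Gamma$. Minimizing over $r$ in (6) gives, for small $\kappa$,

$$I_\kappa(Q\|F)\ge\frac\kappa2\log\frac{2e(1-\epsilon)\Gamma}{\kappa}.$$

Together with (18) and (28), this proves the expansion.

By the minimax theorem, the distribution $Q^*$ attaining $\Gamma$ minimizes $(1-u)\chi^2(Q\|F_0)+u\chi^2(Q\|F_1)$ for some $u\in(0,1)$, and both divergences equal $\Gamma$. Hence

$$q^*\propto\Big(\frac{1-u}{f_0}+\frac u{f_1}\Big)^{-1}>0,\qquad \frac{q^*}{f_0}\propto\frac{l}{(1-u)l+u}.$$

The last expression is a logistic function of $\log l$, and a line meets a logistic curve in at most three points. If $l$ takes at least four values, the functions $1$, $\log l$ and $q^*/f_0$ are therefore linearly independent. Choose a function $h$ on $\Omega$ with

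$$\sum h=0,\qquad\sum h\,\frac{q^*}{f_0}<0,\qquad\sum h\log l>0.$$

Since $(1-u)q^*/f_0+uq^*/f_1$ is constant, $\sum h\,q^*/f_1>0$. For small $t>0$, the distributions $Q_0=Q^*+th$ and $Q_1=Q^*-th$ satisfy

$$\Gamma':=\max_j\chi^2(Q_j\|F_j)<\Gamma,\qquad\mathbb E_{Q_0}[\log l]>\mathbb E_{Q_1}[\log l].$$

Whatever the threshold, either all types near $Q_0$ cause a false alarm or all types near $Q_1$ cause a miss. By Theorem IV.2 and (28), the exponent of the likelihood ratio test is at most $\frac\kappa2\log(2e\Gamma'/\kappa)$. This is less than $E(\kappa)$ for small $\kappa$. ∎
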